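\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbf E}
\def\P{\mathbf P}
\def\d{\mathrm d}
\def\cA{\mathcal A}
\def\cF{\mathcal F}
\def\cR{\mathcal R}
\def\ve{\varepsilon}
\def\wh{\widehat}

\title{Volatility-free levels of $\delta$-optimality for consumption and
investment with an unknown factor drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An investor with utility $x^\gamma$, $0<\gamma<1$, observes an
Ornstein--Uhlenbeck volatility factor for a time $T_0$, and then consumes and
invests over a fixed horizon. The factor is independent of the stock noise. The
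only unknown parameter is its drift coefficient, which lies in a compact
subinterval of $(-\infty,0)$. Berdjane and Pergamenshchikov bounded the loss of
a sequential plug-in strategy by a level $\delta$ of order $T_0^{-\gamma/2}$,
with a constant that grows at least exponentially in the squared maximal Sharpe
ratio. We show that the expected relative loss has bounds that do not depend on
the volatility function at all. Over all markets of their model, the worst loss
of their strategy has exact order $T_0^{-1/2}$. No strategy can guarantee a
smaller order than $T_0^{-3/4}$, and an explicit modification of their strategy
attains this order up to a power of $\ln T_0$. Up to the same factor, we also
find the minimax loss under any sufficiently large bound on the Sharpe ratio.
\end{abstract}

\noindent\textbf{Key words.} Optimal consumption and investment, stochastic
volatility, sequential estimation, minimax lower bound, Feynman--Kac kernel,
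Harnack inequality.

\smallskip
\noindent\textbf{AMS subject classifications.} 62C20, 62L12, 60J35, 91G10, 93E20.

\section{Introduction}

This paper concerns Merton's consumption and investment problem \cite{Me} when
the volatility $\sigma(Y_t)$ is driven by an Ornstein--Uhlenbeck factor $Y$ with
an unknown drift coefficient $\alpha$. For known coefficients, factor models are
treated by dynamic programming in \cite{Za,Ph,BP13}. Berdjane and
Pergamenshchikov \cite{BP} estimate $\alpha$ on an interval $[0,T_0]$ by the
truncated sequential method of \cite{No,KP}, and substitute the estimate into
the optimal strategy. Their Theorem 8.2 bounds the expected loss of utility by a
level $\delta$ of order $T_0^{-\gamma/2}$. Its constant involves the function
\[
Q(y)=\gamma r+\frac{\gamma(\mu-r)^2}{2(1-\gamma)\sigma^2(y)},
\]
where $r$ is the interest rate and $\mu$ is the stock drift. The constant
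depends on $\sup|Q'|$ and grows at least exponentially in $Q_*=\sup Q$.

For one fixed market, one expects a loss that is quadratic in the estimation
error, and so of order $1/T_0$. Second-order expansions of this kind are known
in utility maximization \cite{LMZ}. In linear control, the plug-in rule has
quadratic excess cost \cite{MTR} and is locally minimax \cite{WSJ}. These
results apply once the error is small on a scale set by the particular problem,
a sensitivity that is pointed out in \cite{MTR}. They do not say whether one
observation time can serve all markets, or whether the plug-in rule is then the
best one.

We answer these two questions in the setting of \cite[Section 8.2]{BP}. Thus
$r,\mu,\sigma$ are known, $\alpha$ lies in a compact interval of negative
numbers, and the trading horizon is fixed. We measure the expected loss as a
fraction of the optimal value. For large $T_0$ the results are as follows.
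\begin{itemize}
\item The worst loss of the strategy of \cite{BP}, over all markets, has exact
order $T_0^{-1/2}$ (Theorems \ref{th:plug} and \ref{th:pluglow}).
\item Over the markets with $Q_*\le\Lambda$, where $\Lambda$ is large or
infinite, the minimax loss lies between constant multiples of
$\psi(\Lambda,T_0)$ and $\psi(\Lambda,T_0)\ln^{11}T_0$ (Theorems \ref{th:low}
and \ref{th:up}), where
\begin{equation}\label{psi}
\psi(\Lambda,T_0)=\min\Big(\frac{\sqrt\Lambda}{T_0},\ \frac1{T_0^{3/4}}\Big).
\end{equation}
The lower bound holds for all admissible strategies, including those that keep
learning after $T_0$.
\end{itemize}
So the best volatility-free exponent is $3/4$, and the strategy of \cite{BP}
does not attain it. We do not know whether the logarithm can be removed, and we
do not treat an unknown $\mu$.

The example behind \eqref{psi} has a region of high Sharpe ratio at a large
distance $L$ from the origin. The factor reaches it with probability
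exponentially small in $L^2$, and the reward is tuned to offset this. An error
$\Delta$ in $\alpha$ then changes the optimal consumption by about
$\min(1,L^2\Delta)$. The ambiguity lasts for a time $L^{-2}$ and affects
starting points in an interval of length $L^{-1}$. With $\Delta=T_0^{-1/2}$ the
loss is about $L^{-3}\min(1,L^4/T_0)$, which is largest at $L=T_0^{1/4}$.

To show that no market is much worse, we prove inequalities for the
Feynman--Kac kernel whose constants are the same for every bounded nonnegative
potential. They are related to the Harnack inequalities of Li and Yau \cite{LY}
and Thompson \cite{Th}, which involve derivatives of the potential; see also
\cite{AHS}. Our proof uses two classical tools: Kac's moment expansion (see
\cite{FP}), and the representation of a heat kernel as a Gaussian average of
wave kernels \cite{Ka}. The minimax lower bound uses Le Cam's two-point method
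(see \cite{Ts}).

Section \ref{s:model} describes the market, and Section \ref{s:hjb} derives
formulas for the loss. Section \ref{s:kernel} states the kernel inequalities.
The plug-in strategy is studied in Section \ref{s:plug}, the lower bounds are
proved in Section \ref{s:low}, and the improved strategy is constructed in
Section \ref{s:up}. The appendix contains the proof of the kernel inequalities.

\section{Market model}\label{s:model}

Let $W$ and $U$ be independent Wiener processes. The bond, the stock and the
factor satisfy
\[
\d S_0=rS_0\,\d t,\qquad \d S=S\big(\mu\,\d t+\sigma(Y_t)\,\d W_t\big),\qquad
\d Y_t=\alpha Y_t\,\d t+\beta\,\d U_t ,
\]
where $Y_0$ is nonrandom and $\beta>0$. The only unknown parameter is
$\alpha\in\Theta=[\alpha_2,\alpha_1]$, with $\alpha_2<\alpha_1<0$.

A \emph{market} is a triple $(r,\mu,\sigma)$ that satisfies the assumptions of
\cite{BP}: $r\ge0$, $\inf\sigma>0$, and $\sigma$ is bounded with bounded
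derivative. We fix $\gamma\in(0,1)$ and put
\[
q=\frac1{1-\gamma},\qquad \theta=\frac{\mu-r}{\sigma},\qquad
Q=\gamma r+\frac{\gamma q\theta^2}2,\qquad Q_*=\sup Q,\qquad \bar Q=1+Q_* .
\]
Let $(\cF_t)$ be the filtration of $(S,Y)$, which is also that of $(W,Y)$. Let
$\P_\alpha$ be the law of $(W,Y)$ on $[0,T_0+T]$.

Trading takes place on $[T_0,T_0+T]$, where $T>0$ is fixed. (Our $T$ is the
$\widetilde T$ of \cite{BP}.) An \emph{admissible strategy} is a progressively
measurable pair $\vartheta=(\pi,c)$ with $c\ge0$ and
$\int(\pi_t^2+c_t)\,\d t<\infty$ a.s. Its wealth and its utility are given by
\begin{gather*}
\d X_t=X_t\big(r+\pi_t\theta(Y_t)-c_t\big)\d t+X_t\pi_t\,\d W_t,\qquad X_{T_0}=x>0,\\
J_\alpha(\vartheta)=\E_\alpha\Big(\int_{T_0}^{T_0+T}(c_tX_t)^\gamma\,\d t
+X_{T_0+T}^\gamma\ \Big|\ \cF_{T_0}\Big).
\end{gather*}
Let $J^*_\alpha$ be the optimal value when $\alpha$ is known. We study the
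relative loss
\[
\cR_\alpha(\vartheta)=1-J_\alpha(\vartheta)/J^*_\alpha\in[0,1].
\]
Unlike the absolute loss $J_\alpha^*\cR_\alpha$ used in \cite{BP}, it does not
depend on $x$, so we take $x=1$. Replacing $Y$ by $Y/\beta$, we also take
$\beta=1$.

The letters $C$ and $\kappa$ denote large and small positive constants, which
may change from line to line. \emph{All constants, and all thresholds implied by
the word ``large'', depend only on $\gamma,T,\Theta$ and $Y_0/\beta$.} They
never depend on the market or on $T_0$. We write $n=T_0$.

\section{Hamilton--Jacobi--Bellman equation and loss formulas}\label{s:hjb}

In the computations below, time is counted from the start of trading. The symbol
$Y_{T_0}$ keeps its meaning, and $y$ usually stands for its value. We write
$\E_y$ for the expectation when the factor starts at $y$ and has drift
coefficient $\alpha$.

A \emph{potential} is any bounded Borel function $Q\ge0$. A \emph{control} is a
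$[0,1]$-valued process that is progressively measurable with respect to $Y$. For
$0<\tau\le T$ put
\begin{gather*}
G_t=\exp\int_0^tQ(Y_s)\,\d s,\qquad
F_\tau(c)=\int_0^\tau G_t\,c_t^\gamma e^{-\gamma\int_0^tc}\,\d t
+G_\tau e^{-\gamma\int_0^\tau c},\\
u_\alpha(\tau,y)=\E_yG_\tau,\qquad h_\alpha(\tau,y)=\sup_c\E_yF_\tau(c),
\end{gather*}
where the supremum is over controls. We often write $u$ for $u_\alpha$. Since
$G$ is nondecreasing,
\begin{equation}\label{uh}
e^{-T}G_\tau\le F_\tau(c)\le(1+T)G_\tau,\qquad 1\le u_\alpha\le h_\alpha\le(1+T)u_\alpha .
\end{equation}

For the potential of a market we use the following facts from
\cite[Proposition 5.4 and Theorem 7.1]{BP}. The equation
\begin{equation}\label{hjb}
\partial_\tau h=\tfrac12\partial^2_yh+\alpha y\,\partial_yh+Qh+(1-\gamma)h^{1-q},
\qquad h(0,\cdot)=1,
\end{equation}
has a bounded classical solution $h\ge1$. The optimal value is
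$J^*_\alpha=h(T,Y_{T_0})$, and it is attained by
\[
\vartheta^\alpha=(\pi^*,c^\alpha),\qquad \pi^*_t=q\theta(Y_t),\qquad
c^\alpha_t=h(T-t,Y_t)^{-q}.
\]
The proof of the next lemma also shows that $h=h_\alpha$. Let $X^\alpha$ be the
wealth of $\vartheta^\alpha$.

Put $\varphi(v,v')=\gamma v+(1-\gamma)v'-v^\gamma(v')^{1-\gamma}$. This
expression is concave in $\gamma$. Comparing it with its values at
$\gamma=0,\frac12,1$ gives
\begin{equation}\label{phi}
\min(\gamma,1-\gamma)(\sqrt v-\sqrt{v'})^2\le\varphi(v,v')\le(\sqrt v-\sqrt{v'})^2 .
\end{equation}

\begin{lemma}\label{l:loss}
Let $y=Y_{T_0}$, and let $c$ be a control that may also depend on $\cF_{T_0}$.
Then
\begin{equation}\label{id}
\cR_\alpha(\pi^*,c)=\frac1{h_\alpha(T,y)}\E_y\int_0^TG_te^{-\gamma\int_0^tc}\,
h_\alpha(T-t,Y_t)\,\varphi(c_t,c^\alpha_t)\,\d t\le C\int_0^T\Phi_t\,\d t,
\end{equation}
where
\[
\Phi_t=\frac1{u(T,y)}\,\E_y\Big[G_t\,u(T-t,Y_t)\big(\sqrt{c_t}-\sqrt{c^\alpha_t}\big)^2\Big]\le1 .
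\]
Moreover, let $Z_t=h_\alpha(T-t,Y_t)(X^\alpha_t)^{\gamma-1}$. Every admissible
$\vartheta=(\pi,c)$ satisfies
\begin{equation}\label{dual}
\cR_\alpha(\vartheta)\ge\kappa\,\E_\alpha\Big(\int_0^T\frac{Z_t}{Z_0}
\big(\sqrt{c_tX_t}-\sqrt{c^\alpha_tX^\alpha_t}\big)^2\d t\ \Big|\ \cF_{T_0}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Integrating out $W$ gives $J_\alpha(\pi^*,c)=\E_yF_T(c)$. Apply It\^o's formula
to $G_te^{-\gamma\int_0^tc}h(T-t,Y_t)$ and use \eqref{hjb}. This gives the
equality in \eqref{id} with $h$ in place of $h_\alpha$. The same computation
works for every horizon, so $h=h_\alpha$. The inequality in \eqref{id} follows
from \eqref{uh} and \eqref{phi}, and $\Phi_t\le1$ by the Markov property.

By It\^o's formula, $\d Z/Z=-r\,\d t-\theta\,\d W+(\partial_yh/h)\,\d U$. Hence
$ZX+\int ZcX\,\d t$ is a nonnegative local martingale. The conditional mean of
$\int_0^TZcX\,\d t+Z_TX_T$ is therefore at most $Z_0=J^*_\alpha$. This holds for
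both $\vartheta$ and $\vartheta^\alpha$. Since
$Z=(c^\alpha X^\alpha)^{\gamma-1}$ and $c_T^\alpha=1$, we have
\[
(cX)^\gamma=Z\big[\gamma cX+(1-\gamma)c^\alpha X^\alpha-\varphi(cX,c^\alpha X^\alpha)\big],
\qquad X_T^\gamma\le Z_T\big[\gamma X_T+(1-\gamma)X^\alpha_T\big].
\]
Integrating and using \eqref{phi} proves \eqref{dual}.
\end{proof}

We next compare two drift coefficients $a,\alpha\in\Theta$. For a factor started
at $z$, their likelihood ratio $\Upsilon$ on $[0,\tau]$ satisfies
\begin{equation}\label{lr}
\ln\Upsilon=\frac{a-\alpha}2\Big(Y_\tau^2-z^2-\tau+|a+\alpha|\int_0^\tau Y_s^2\,\d s\Big).
\end{equation}
Let $\rho_\tau=\max_{s\le\tau}|Y_s-z|$ be the largest displacement from the
starting point. For a suitable constant $C_0$,
\[
|\ln\Upsilon|\le|a-\alpha|\,\Sigma_\tau,\qquad\text{where}\quad
\Sigma_\tau=C_0\big(\rho_\tau^2/\tau+\tau(1+z^2)\big).
\]
Define
\[
\Psi_\tau(\lambda,z)=\ln\big(\E_z[G_\tau e^{\lambda\Sigma_\tau}]/u(\tau,z)\big).
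\]
By convexity, $\Psi_\tau(\lambda,z)/\lambda$ is nondecreasing in $\lambda>0$.

\begin{lemma}\label{l:sens}
For every potential,
\begin{align}
|\ln h_a(\tau,z)-\ln h_\alpha(\tau,z)|&\le C\,\Psi_\tau(|a-\alpha|,z),\label{sens}\\
\Psi_\tau(\lambda,z)&\le C\lambda(\bar Q+z^2)\qquad(0\le\lambda\le\kappa).\label{crude}
\end{align}
\end{lemma}

\begin{proof}
Fix a control, and write $F=F_\tau(c)$ and $\Psi=\Psi_\tau(|a-\alpha|,z)$. By
\eqref{uh}, the densities $F/\E_zF$ and $G_\tau/u$ agree up to constant factors.
Thus
\[
\E_z[F\Upsilon]/\E_zF\le1+C(e^\Psi-1)\le e^{C\Psi}.
\]
By Jensen's inequality,
\begin{equation}\label{jensen}
\ln\big(\E_z[F\Upsilon]/\E_zF\big)\ge\E_z[F\ln\Upsilon]/\E_zF,
\end{equation}
and the right side is at least $-C|a-\alpha|\E_z[G_\tau\Sigma_\tau]/u\ge-C\Psi$.
Taking suprema over controls gives \eqref{sens}.

Next, $\rho_\tau\le C\tau|z|+C\max_{s\le\tau}|U_s-U_0|$ and
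$G_\tau\le e^{Q_*T}$. So $\Psi_\tau(\kappa,z)\le C(\bar Q+z^2)$, and convexity
gives \eqref{crude}.
\end{proof}

\section{Properties of the Feynman--Kac kernel}\label{s:kernel}

Let $p_t(y,z)$ be the transition density of $Y$. Let $p^Q_t$ be the Feynman--Kac
kernel, so that $\E_y[G_tf(Y_t)]=\int p^Q_t(y,z)f(z)\,\d z$. The following
proposition is proved in the appendix.

\begin{proposition}\label{p:har}
There are constants $\kappa,C$ and $K\ge4$ such that the following hold for
every potential, every $\alpha\in\Theta$ and all $y,z$.
\begin{enumerate}
\item[(a)] If $0<t\le t'\le T$, then
\[
\E_y\Big[G_t\exp\Big(\kappa\rho_t^2\Big(\frac1t-\frac1{t'}\Big)\Big)\Big]
\le Ce^{C(t'-t)y^2}u(t',y).
\]
\item[(b)] If $0<Ks\le\min(t,T-t)$, then
$p^Q_t(y,z)^2\le Ce^{Csy^2}p^Q_{t-s}(y,z)\,p^Q_{t+Ks}(y,z)$.
\item[(c)] If $0<t\le T$, then $u(t,y)-1\le C\sqrt{t(1+y^2)}\;u(T,y)$.
\item[(d)] If $Q$ vanishes outside $[-L,L]$, $L\ge\max(1,|z|)$ and
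$T/2\le\tau\le T$, then $\Psi_\tau(\lambda,z)\le C\lambda L^2$ for
$0\le\lambda\le\kappa$.
\end{enumerate}
\end{proposition}

We use it to bound the right side of \eqref{sens} on average, with the weights
that occur in $\Phi_t$. For $0<t<T$ and a given $y$, put $\tau=T-t$ and
\[
\nu_t(\d z)=\frac{p^Q_t(y,z)}{u(T,y)}\,\d z,\qquad
\bar t=\max(t,1/\bar Q),\qquad
\lambda_t=\frac{\kappa_0\,\bar t}{1+y^2},\qquad
N_t(z)=\E_z\big[G_\tau e^{\lambda_t\Sigma_\tau}\big].
\]
Note that $u(\tau,z)\nu_t(\d z)$ is a probability measure.

\begin{lemma}\label{l:key}
If the constant $\kappa_0$ is small enough, then $\int N_t^{1/4}\,\d\nu_t\le C$.
\end{lemma}

\begin{proof}
Apply (a) with $t'=t+\min(t,\tau)/(1+y^2)$. Since
$\min(t,\tau)/t^2\ge\tau/T^2$, we get
\begin{equation}\label{gauss}
\int\exp\big(\kappa\tau z^2/(1+y^2)\big)\,\nu_t(\d z)\le C .
\end{equation}
Let $s=\kappa_1\min(t,\tau)/(1+y^2)$, where $\kappa_1\le1/K$. By (b) and the
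Cauchy--Schwarz inequality,
\[
\int p^Q_t(y,z)\,u(\tau+s,z)^{1/2}\d z\le
C\Big(\int p^Q_{t-s}(y,z)\,u(\tau+s,z)\,\d z\Big)^{1/2}u(t+Ks,y)^{1/2}.
\]
The last integral equals $u(T,y)$, and $u(t+Ks,y)\le u(T,y)$. Hence
\begin{equation}\label{half}
\int u(\tau+s,z)^{1/2}\,\nu_t(\d z)\le C .
\end{equation}

Suppose first that $\bar t=t$ or $t\ge T/2$, so that $\bar t\le Ct$. We have
$s/\tau\ge\kappa_1t/(T(1+y^2))$. If $\kappa_0/\kappa_1$ is small, then
$\lambda_t\tau/s$ is small, and (a) with the times $\tau,\tau+s$ gives
\[
N_t(z)\le Ce^{Csz^2}u(\tau+s,z).
\]
Here $C$ does not depend on $\kappa_1$. For small $\kappa_1$, the claim now
follows from \eqref{gauss}, \eqref{half} and the Cauchy--Schwarz inequality.

In the remaining case, $\bar t=1/\bar Q$ and $\tau\ge T/2$. Then \eqref{crude}
gives $N_t(z)\le Cu(\tau,z)e^{C\lambda_tz^2}$. For small $\kappa_0$,
\eqref{gauss} and the Cauchy--Schwarz inequality give
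$\int N_t^{1/2}\d\nu_t\le C$. This suffices, since $N_t\ge1$.
\end{proof}

\section{Plug-in strategy}\label{s:plug}

\subsection{Sequential procedure}
In this subsection time is counted from the start of the observations. Put
$H=(n-n^{5/6})/(2|\alpha_2|)$, and let $\tau_H$ be the first time at which
$\int_0^tY_s^2\d s=H$. The estimator $\wh\alpha$ of \cite{BP} is the projection
onto $\Theta$ of $\widetilde\alpha\mathbf 1_{\{\tau_H\le n\}}$, where
$\widetilde\alpha=H^{-1}\int_0^{\tau_H}Y\,\d Y$.

The proof of \cite[Proposition 8.1]{BP} shows that $\widetilde\alpha$ has law
$\mathcal N(\alpha,1/H)$ and that $\P_\alpha(\tau_H>n)\le Cn^{-2}$ for large
$n$. Therefore, uniformly on $\Theta$,
\begin{equation}\label{est}
\E_\alpha|\wh\alpha-\alpha|^4\le Cn^{-2},\qquad
\P_\alpha\big(|\wh\alpha-\alpha|>n^{-1/2}\ln n\big)\le Cn^{-2}.
\end{equation}
For $n\ge1$, the variable $Y_{T_0}$ is Gaussian with bounded mean and with
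variance in $[\kappa,C]$.

\subsection{A volatility-free level}

\begin{theorem}\label{th:plug}
Let $a$ be any $\cF_{T_0}$-measurable estimator with values in $\Theta$. For
every market and every $\alpha\in\Theta$,
\[
\cR_\alpha(\vartheta^a)\le C\min(\xi,\bar Q\xi^2),\qquad\text{where}\quad
\xi=(1+Y_{T_0}^2)\,|a-\alpha| .
\]
In particular,
$\E_\alpha\cR_\alpha(\vartheta^{\wh\alpha})\le C\min(T_0^{-1/2},\bar Q/T_0)$ for
large $T_0$.
\end{theorem}

\begin{proof}
Condition on $\cF_{T_0}$ and put $\Delta=|a-\alpha|$. Suppose that
$\Delta\le\kappa\lambda_t$. By \eqref{sens}, convexity and $u\ge1$, at the point
$(\tau,z)=(T-t,z)$ we have
\begin{equation}\label{log}
|\ln(h_a/h_\alpha)|\le C(\Delta/\lambda_t)\ln N_t(z).
\end{equation}
Now $uh_\alpha^{-q}\le1$, and $N^v-1\le16vN^{1/16}$ for $N\ge1$ and
$0\le v\le1/16$. Hence
\begin{equation}\label{point}
u\,\big(h_a^{-q/2}-h_\alpha^{-q/2}\big)^2\le\big(N_t^{C\Delta/\lambda_t}-1\big)^2
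\le C(\Delta/\lambda_t)^2N_t^{1/8}.
\end{equation}
Integrate against $\nu_t$ and use Lemma \ref{l:key}. Since $\Phi_t\le1$ in all
cases, we obtain, for every $\Delta$,
\begin{equation}\label{dens}
\Phi_t\le C\min\big(1,\xi^2/\bar t^{\,2}\big).
\end{equation}
The integral of this minimum over $t>0$ is at most $2\min(\xi,\bar Q\xi^2)$. So
\eqref{id} gives the first assertion. The second follows because
$\E_\alpha\xi^2\le C/n$ by \eqref{est}.
\end{proof}

\section{Lower bounds}\label{s:low}

Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and
$\chi=1$ on $[1,\infty)$. For $b\ge0$ and $L\ge1$ consider the market
\begin{equation}\label{ex}
r=0,\qquad\mu=1,\qquad\sigma=\sqrt{\gamma q/(2Q)},\qquad\text{where}\quad
Q(z)=1+bL^2\chi(z-L).
\end{equation}
Its potential is $Q$. In this section $\alpha$ is the midpoint of $\Theta$,
$\Delta=n^{-1/2}$ and $A=4e^T$.

\begin{lemma}\label{l:ex}
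Fix $z_*\ge1$, on which the constants may depend. There is a constant $b_0$ such
that the following hold for large $L$ and all points $(\tau,z)$, $(\tau',z')$ of
$[T/2,T]\times[-z_*,z_*]$.
\begin{enumerate}
\item[(i)] There is $b\in[0,b_0]$ for which $u_\alpha(\tau,z)=A$.
\item[(ii)] For $b\le b_0$ and $a\in\Theta$, the function $u_a$ is nondecreasing
in both variables, and
\[
|\ln u_a(\tau,z)-\ln u_a(\tau',z')|\le C\big(1+L|z-z'|+L^2|\tau-\tau'|\big).
\]
\item[(iii)] If $b\le b_0$, $u_\alpha(\tau,z)\ge A$ and $\alpha<a\le\alpha_1$,
then $\ln(h_a/h_\alpha)(\tau,z)\ge\kappa(a-\alpha)L^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $b=0$ we have $u_\alpha=e^\tau<A$. With probability at least
$e^{-CL^2}$, the factor exceeds a large multiple of $L$ at time $T/4$ and then
stays above $L+1$ until time $T/2$. So $u_\alpha\ge\exp(bL^2T/4-CL^2)$, which
exceeds $A$ when $b$ is a large constant. The claim follows by continuity in $b$.

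(ii) Monotonicity holds because $Q$ is nonnegative and nondecreasing. Also
$u_a(\tau+s,z)\le e^{CL^2s}u_a(\tau,z)$. For $1/L\le v\le2z_*$ and $s=v/L$, the
factor started at $z$ satisfies $Y_s\ge z+v$ with probability at least
$e^{-CLv}$. Therefore
\[
u_a(\tau,z)\ge e^{-CLv}u_a(\tau-s,z+v)\ge e^{-C'Lv}u_a(\tau,z+v).
\]
These inequalities give (ii).

(iii) Let $O$ be the time spent above $L$ before $\tau$. Since
$\P_z(O>0)\le e^{-\kappa L^2}$, there is a constant $\eta>0$ with
\[
\E_z[G_\tau;\,O\le\eta]\le e^T\big(1+e^{b_0\eta L^2-\kappa L^2}\big)\le A/2 .
\]
Hence $\E_z[G_\tau O]\ge\eta u_\alpha/2$. By \eqref{uh}, $\E_z[FO]\ge\kappa\E_zF$
for every $F=F_\tau(c)$. By \eqref{lr},
$\ln\Upsilon\ge(a-\alpha)(|\alpha_1|L^2O-C)$. Insert this into \eqref{jensen}
and take the supremum over controls.
\end{proof}

\subsection{The sequential plug-in strategy}

\begin{theorem}\label{th:pluglow}
For every large $T_0$ there is a market in which
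$\E_\alpha\cR_\alpha(\vartheta^{\wh\alpha})\ge\kappa T_0^{-1/2}$.
\end{theorem}

\begin{proof}
We have $H\le Cn$, the variable $\widetilde\alpha$ is normal, and
$\P_\alpha(\tau_H>n)\to0$. So $\P_\alpha(\wh\alpha\ge\alpha+\Delta)\ge2\kappa$.
Choose a constant $z_*$ so large that the event
\[
\Gamma=\{\wh\alpha\ge\alpha+\Delta,\ |Y_{T_0}|\le z_*-1\}
\]
has probability at least $\kappa$. In \eqref{ex} take $L=n$, and choose
$b\le b_0$ with $u_\alpha(T,z_*)=A$.

Let $a\in[\alpha+\Delta,\alpha_1]$, $|z|\le z_*$ and $t\le\kappa_1\Delta$. By
Lemma \ref{l:ex} and \eqref{uh},
\[
h_\alpha(T-t,z)\le(1+T)A,\qquad
\ln h_a(T-t,z)\ge\kappa\Delta L^2-C(L+\kappa_1\Delta L^2).
\]
If $\kappa_1$ is small, the last expression tends to infinity with $n$. So on
$\Gamma$ we have $\varphi(c_t^{\wh\alpha},c_t^\alpha)\ge\kappa$ whenever
$t\le\kappa_1\Delta$ and $|Y_t|\le z_*$. For such $t$, the event
$|Y_t|\le z_*$ has conditional probability at least $1/2$. The equality in
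\eqref{id} now gives $\cR_\alpha(\vartheta^{\wh\alpha})\ge\kappa\Delta$ on
$\Gamma$.
\end{proof}

\subsection{Arbitrary strategies}

\begin{theorem}\label{th:low}
There is a constant $\Lambda_0$ with the following property. For
$\Lambda_0\le\Lambda\le\infty$ and large $T_0$, there is a market with
$Q_*\le\Lambda$ in which every admissible strategy $\vartheta$ satisfies
\[
\sup_{a\in\Theta}\E_a\cR_a(\vartheta)\ge\kappa\,\psi(\Lambda,T_0).
\]
\end{theorem}

\begin{proof}
Use Lemma \ref{l:ex} with $z_*=1$. Put
\[
L^2=\min\big(\Lambda/(1+b_0),\sqrt n\big),\qquad a=\alpha+\Delta .
\]
Then $L$ is large and $\Delta L^2\le1$. Choose $b\le b_0$ with
$u_\alpha(T-L^{-2},-2/L)=A$. The market \eqref{ex} has $Q_*\le\Lambda$. Let
$t\le L^{-2}$ and $|z|\le2/L$. At the point $(T-t,z)$, Lemmas \ref{l:ex} and
\ref{l:sens} give
\begin{equation}\label{box}
A\le u_\alpha\le C,\qquad \kappa\Delta L^2\le\ln(h_a/h_\alpha)\le C\Delta L^2\le C .
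\end{equation}

Let $\Gamma_0=\{|Y_{T_0}|\le1/L\}$. Let $\Gamma$ be the part of $\Gamma_0$ on
which, during the first $L^{-2}$ units of trading time, $|Y|\le2/L$ and $W$
stays within $1$ of its value at the start of trading. Both events have
probability between $\kappa/L$ and $C/L$, for every drift coefficient in
$\Theta$.

Work on $\Gamma$, with $t\le L^{-2}$. There $\theta(Y_t)=\sqrt{2/(\gamma q)}$.
By \eqref{box}, the optimal wealth, the optimal consumption rate and $Z_t/Z_0$
all lie in $[\kappa,C]$, for both $\alpha$ and $a$. The two optimal strategies
have the same portfolio, so
\[
\ln\frac{c^\alpha_tX^\alpha_t}{c^a_tX^a_t}
=q\ln\frac{h_a}{h_\alpha}(T-t,Y_t)-\int_0^t(c^\alpha_s-c^a_s)\,\d s
\ge\kappa\Delta L^2-C\Delta\ge\frac\kappa2\Delta L^2 .
\]
Whatever its value, $\sqrt{c_tX_t}$ is therefore at distance at least
$\kappa\Delta L^2$ from one of $\sqrt{c^\alpha_tX^\alpha_t}$ and
$\sqrt{c^a_tX^a_t}$. Adding the two inequalities \eqref{dual}, we get
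\begin{equation}\label{two}
\E_\alpha[\cR_\alpha(\vartheta);\Gamma_0]+\E_a[\cR_a(\vartheta);\Gamma_0]
\ge\kappa L^{-2}(\Delta L^2)^2\int_\Gamma\min(\d\P_\alpha,\d\P_a).
\end{equation}

Let $\bar a=(a+\alpha)/2$, and let $I$ be the integral of $Y^2$ over the
observation and trading periods together. By Girsanov's theorem,
$\sqrt{\d\P_\alpha\,\d\P_a}=e^{-\Delta^2I/8}\,\d\P_{\bar a}$. Given
$Y_{T_0}=y\in[-1,1]$, the Gaussian process $Y$ has uniformly bounded second
moments. Hence $\E_{\bar a}(I\mid\Gamma)\le C\,\E_{\bar a}(I\mid\Gamma_0)\le Cn$,
and Jensen's inequality gives $\int_\Gamma\sqrt{\d\P_\alpha\,\d\P_a}\ge\kappa/L$.
By the Cauchy--Schwarz inequality,
\[
\int_\Gamma\min(\d\P_\alpha,\d\P_a)\ge
\frac{(\kappa/L)^2}{\P_\alpha(\Gamma)+\P_a(\Gamma)}\ge\frac{\kappa'}L .
\]
So the right side of \eqref{two} is at least
$\kappa L/n\ge\kappa'\psi(\Lambda,n)$.
\end{proof}

\begin{remark}
For $\Lambda=\infty$, \eqref{two} also shows that every strategy has conditional
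expected loss at least $\kappa T_0^{-1/2}$ given $\Gamma_0$, for one of the two
drift coefficients. The improvement in the next section is thus possible only on
average over $Y_{T_0}$.
\end{remark}

\section{A nearly minimax strategy}\label{s:up}

By \eqref{dens}, a loss of order $T_0^{-1/2}$ can arise only just after trading
starts, so we change the consumption only there. While the factor behaves
normally, we ignore the distant part of the potential. When it moves unusually
fast, or when $G$ has doubled, we consume nothing.

Put
\[
\ell=\ln n,\qquad\ve=\ell n^{-1/2},\qquad t_1=\ell^3\ve,\qquad L_t=\ell^2/\sqrt t .
\]
Let $h^L_a$ be the function $h_a$ of the potential $Q\mathbf 1_{[-L,L]}$. Writing
controls as functionals of $U$ shows that it is lower semicontinuous in all its
arguments, hence measurable. With $y=Y_{T_0}$, put
$\Gamma_t=\{|Y_t-y|\le\ell\sqrt t,\ G_t\le2\}$. Define
$\check\vartheta=(\pi^*,\check c)$ by
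\[
\check c_t=\begin{cases}
h_{\wh\alpha}(T-t,Y_t)^{-q}&\text{if }\max(t,1/\bar Q)\ge t_1,\\[1mm]
h^{L_t}_{\wh\alpha}(T-t,Y_t)^{-q}\,\mathbf 1_{\Gamma_t}&\text{otherwise.}
\end{cases}
\]

\begin{theorem}\label{th:up}
For large $T_0$ and every market,
\[
\sup_{\alpha\in\Theta}\E_\alpha\cR_\alpha(\check\vartheta)\le
C\,\psi(1+Q_*,T_0)\,\ln^{11}T_0 .
\]
\end{theorem}

The proof uses the following lemma. Within the set where the value is moderate,
it confines high sensitivity to $\alpha$ to the vicinity of two points.

\begin{lemma}\label{l:edge}
Let $n$ be large. Fix a potential, $\alpha\in\Theta$, $\tau\in[T/2,T]$ and
$B\ge\ell^2$. Put
\[
\cA=\big\{z:\ |z|\le2\ell,\ \E_z[G_\tau e^{2\ve\Sigma_\tau}]\le e^B\big\},\qquad
d(z)=\min\big(1,|z-\inf\cA|,|z-\sup\cA|\big),
\]
with $d\equiv1$ if $\cA$ is empty. If $z\in\cA$, $a\in\Theta$ and
$|a-\alpha|\le\ve$, then
\[
|\ln(h_a/h_\alpha)(\tau,z)|\le C\ve B^2/d(z)^2 .
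\]
\end{lemma}

\begin{proof}
We may assume that $d=d(z)>0$. We claim that
\begin{equation}\label{tail}
\E_z[G_\tau;\,\rho_\tau\ge R]\le e^{CB-\kappa Rd}\qquad\text{for }R\ge8\ell .
\end{equation}
It is enough to consider the paths that reach $z+R$, since the other side is
treated in the same way. Choose $z'\in\cA$ with $z'-z\ge d/2$, and note that
$z'-z\le R/2$. At both $z$ and $z'$ we have $u(\tau,\cdot)\le e^B$. So at these
points the right side of Proposition \ref{p:har}(a), with $t'=\tau$, is at most
$e^{CB}$.

Let $\zeta$ be the hitting time of $z'$, and put $s=\tau d/R\le\tau/2$. By the
strong Markov property and (a),
\[
\E_z[G_\tau;\,\zeta\le s]\le e^B\,\E_z[G_s;\,\rho_s\ge d/2]\le e^{CB-\kappa d^2/s}.
\]
For $s<v<\tau$, (a) also gives
\[
\E_{z'}[G_{\tau-v};\,\rho_{\tau-v}\ge R/2]\le e^{CB-\kappa R^2s}.
\]
Since $\E_z[G_\zeta;\,\zeta\le\tau]\le e^B$, the paths with $\zeta>s$ that reach
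$z+R$ contribute at most $e^{CB-\kappa R^2s}$. Both $d^2/s$ and $R^2s$ are of
order $Rd$, which proves \eqref{tail}.

Take $R=C_1B/d$, with $C_1$ so large that the right side of \eqref{tail} is at
most $e^{-3B}$. On $\{\rho_\tau<R\}$ we have $\Sigma_\tau\le CR^2$. On the
complement we use the Cauchy--Schwarz inequality and $u\ge1$. This gives
\[
e^{\Psi_\tau(\ve,z)}\le e^{C\ve R^2}+(e^Be^{-3B})^{1/2}.
\]
Since $e^{-B}\le\ve$, the lemma follows from \eqref{sens}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:up}]
Write $a=\wh\alpha$. By \eqref{est}, the event
$\Omega_0=\{|a-\alpha|\le\ve,\ |y|\le\ell\}$ has probability at least
$1-Cn^{-2}$. By \eqref{id}, it suffices to bound
$\int_0^T\E_\alpha[\Phi_t;\Omega_0]\,\d t$. We fix $t$, put $\tau=T-t$, and work
on $\Omega_0$.

The function $d$ of Lemma \ref{l:edge} is $1$-Lipschitz, and it depends on
neither $a$ nor $y$. Since $y$ has a bounded density, for all $v>0$ we have
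\begin{equation}\label{d}
\P_\alpha(d(y)\le v)\le Cv,\qquad\E_\alpha[d(y)^{-4};\,d(y)>v]\le Cv^{-3}.
\end{equation}
For $t\le\ell^{-2}$, Proposition \ref{p:har}(a) with $t'=2t$ gives
\begin{equation}\label{fast}
\nu_t\big(|z-y|>\ell\sqrt t\big)\le Ce^{-\kappa\ell^2}.
\end{equation}

\emph{Case 1: $\bar t\ge t_1$.} We show that
\begin{equation}\label{c1}
\E_\alpha[\Phi_t;\Omega_0]\le C\ve^2\ell^9\,\bar t^{\,-3/2}.
\end{equation}
For $t\ge\ell^{-2}$ this follows from \eqref{dens}. Let $t<\ell^{-2}$. We have
$\lambda_t\ge\kappa\bar t/\ell^2\ge\kappa\ell\ve$, so \eqref{log} and
\eqref{point} apply.

Consider first the points $z$ with $|z-y|>\ell\sqrt t$ or $N_t(z)>e^{\ell^2}$.
By \eqref{fast} and Lemma \ref{l:key}, they have $\nu_t$-measure at most
$Ce^{-\kappa\ell^2}$. By \eqref{point}, Lemma \ref{l:key} and the
Cauchy--Schwarz inequality, they contribute at most $Ce^{-\kappa\ell^2}$ to
$\Phi_t$.

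Every other $z$ belongs to the set $\cA$ with $B=\ell^2$. For such $z$,
\eqref{log} and Lemma \ref{l:edge} give
\[
\big(h_a^{-q/2}-h_\alpha^{-q/2}\big)^2\le C\ln^2(h_a/h_\alpha)
\le C\ve^2\ell^8\min\big(\bar t^{\,-2},d(z)^{-4}\big).
\]
Put $v=2\ell\sqrt{\bar t}$. If $d(y)>v$, then $d(z)\ge d(y)/2$. Integrate against
the probability measure $u(\tau,z)\nu_t(\d z)$ and then use \eqref{d}. The
result is at most $C\ve^2\ell^8(v\bar t^{\,-2}+v^{-3})$, which proves \eqref{c1}.

\emph{Case 2: $\bar t<t_1$.} We show that
\begin{equation}\label{c2}
\E_\alpha[\Phi_t;\Omega_0]\le C\min\big(1,\ \ell\sqrt t+\ell^5\ve^{3/2}/t\big).
\end{equation}
Write $L=L_t$. We treat the complement of $\Gamma_t$ first. On $\Gamma_t$ we
compare $h_\alpha$ with $h^L_\alpha$, and then $h^L_\alpha$ with $h^L_a$.

Off $\Gamma_t$ we have $\check c_t=0$ and $u(\tau,Y_t)c^\alpha_t\le1$. Also
$\E_y[G_t;\,G_t>2]\le2(u(t,y)-1)$. By \eqref{fast} and Proposition
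\ref{p:har}(c), this part of $\Phi_t$ is at most
$Ce^{-\kappa\ell^2}+C\ell\sqrt t$.

On $\Gamma_t$, the point $z=Y_t$ satisfies $|z|\le2\ell\le L/2$. By \eqref{uh}
and Proposition \ref{p:har}(a) with the times $\tau,\tau+t/2$,
\begin{align*}
u\,\big((h^L_\alpha)^{-q/2}-h_\alpha^{-q/2}\big)^2\le q(h_\alpha-h^L_\alpha)
&\le C\,\E_z[G_\tau;\,\rho_\tau\ge L/2]\\
&\le Ce^{-\kappa\ell^4}u(\tau+t/2,z).
\end{align*}
On $\Gamma_t$ we also have $G_t\le2$ and $p_t(y,z)\le Ce^{C\ell^2}p_{t/2}(y,z)$.
Moreover, $\int p_{t/2}(y,z)u(\tau+t/2,z)\,\d z\le u(T,y)$. So the first
comparison contributes at most $Ce^{C\ell^2-\kappa\ell^4}$ to $\Phi_t$.

For the second comparison, apply Lemma \ref{l:edge} to the truncated potential,
with $B=\ve\ell^5/t\ge\ell^2$. For this potential, Proposition \ref{p:har}(d)
gives $\Psi_\tau(2\ve,z)\le C\ve L^2=CB/\ell$. If $z\notin\cA$, then \eqref{uh}
and \eqref{sens} show that both $h^L_\alpha$ and $h^L_a$ exceed
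$e^{B/2}\ge1/\ve$. Whether or not $z\in\cA$, we therefore have
\[
\big((h^L_a)^{-q/2}-(h^L_\alpha)^{-q/2}\big)^2\le\ve+C\min\big(1,\ve^2B^4d(z)^{-4}\big).
\]
Put $v=2\ell\sqrt t+B\sqrt\ve$. As in Case 1, \eqref{d} shows that the expected
contribution of this term is at most $Cv$. This proves \eqref{c2}.

\emph{Conclusion.} Suppose that $\bar Q\le1/t_1$. Then only Case 1 occurs, and
$\int_0^T\bar t^{\,-3/2}\d t\le3\sqrt{\bar Q}$. The expected loss is at most
$C\ell^{11}\sqrt{\bar Q}/n=C\ell^{11}\psi(\bar Q,n)$.

Suppose that $\bar Q>1/t_1$. Integrating \eqref{c1} over $[t_1,T]$ and
\eqref{c2} over $[0,t_1]$ gives at most
\[
C\big(\ve^2\ell^9t_1^{-1/2}+\ell t_1^{3/2}+\ell^6\ve^{3/2}\big)\le C\ell^9n^{-3/4}.
\]
In this case $\psi(\bar Q,n)\ge\ell^{-2}n^{-3/4}$, and the theorem follows.
\end{proof}

\appendix
\section{Auxiliary results}

We prove Proposition \ref{p:har}. Put $\omega=|\alpha|$, and let $*$ denote
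convolution in time. Expanding the exponential gives
\begin{equation}\label{kac}
G_t=\sum_{k\ge0}\ \int_{0<s_1<\dots<s_k<t}Q(Y_{s_1})\cdots Q(Y_{s_k})\,\d s_1\cdots\d s_k .
\end{equation}
Consequently, with $z_0=y$ and $z_{k+1}=z$,
\begin{equation}\label{dyson}
p^Q_t(y,z)=\sum_{k\ge0}\int w(t)\prod_{j=1}^kQ(z_j)\,\d z_j,\qquad
w=p(z_0,z_1)*\dots*p(z_k,z_{k+1}).
\end{equation}
The weights are nonnegative and do not depend on $t$, and $w$ does not depend on
$Q$. So it is enough to study one function $w$. Put $D=\max_j|z_j-y|$.

\subsection{Properties of the function $w$}

\begin{lemma}\label{l:wave}
There are a number $0\le b\le C(1+y^2+D^2)$ and a positive measure $m$ on
$[D,\infty)$ such that, for $0<t\le T$,
\[
C^{-1}f(t)\le\sqrt t\,e^{bt}w(t)\le Cf(t),\qquad\text{where}\quad
f(t)=\int e^{-v^2/(2t)}\,m(\d v).
\]
\end{lemma}

\begin{proof}
Let $g_t$ be the density of $\mathcal N(0,t)$, and put $V(x)=\omega^2x^2/2$. Let
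$\mathbf B$ be a Brownian bridge from $x$ to $x'$ in time $t$. By Girsanov's
theorem,
\begin{equation}\label{gir}
p_t(x,x')=e^{\omega(t+x^2-x'^2)/2}\,g_t(x'-x)\,\E e^{-\int_0^tV(\mathbf B)} .
\end{equation}
Let $M=1+|y|+D$ and $|x|,|x'|\le M$. By Jensen's inequality, the expectation in
\eqref{gir} is at least $e^{-CM^2}$. For a large constant $C_1$,
\[
\P\big(\max|\mathbf B|>C_1M\big)\le2e^{-2(C_1-1)^2M^2/t}\le te^{-CM^2}.
\]
Put $b=V(C_1M)$. Replacing $V$ by $\min(V,b)$ thus multiplies \eqref{gir} by a
factor in $[1,e^t]$. If we do this in every factor of $w$, then $w(t)$ is also
multiplied by a factor in $[1,e^t]$.

The kernel $e^{bt}g_t(x'-x)\E e^{-\int_0^t\min(V,b)(\mathbf B)}$ is the Brownian
Feynman--Kac kernel of the potential $(b-V)_+$. Expand it as in \eqref{dyson}. Up
to a factor between $C^{-1}$ and $C$, the function $e^{bt}w(t)$ then becomes a
positive mixture of convolutions $g(v_1)*\dots*g(v_i)$. Here $v_1,\dots,v_i$ are
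the step lengths of a sequence that starts at $y$ and visits every $z_j$, so
their sum is at least $D$.

For $v\ge0$, the Laplace transform of $t\mapsto g_t(v)$ is
$e^{-v\sqrt{2\lambda}}/\sqrt{2\lambda}$. Hence
\[
g(v_1)*g(v_2)=\int_{v_1+v_2}^\infty g(v)\,\d v .
\]
Repeated use of this identity proves the lemma.
\end{proof}

\begin{lemma}\label{l:mono}
For $0<t\le t'\le T$,
\[
\sqrt t\,w(t)\le C\exp\Big(-\kappa D^2\Big(\frac1t-\frac1{t'}\Big)+C(t'-t)y^2\Big)\sqrt{t'}\,w(t').
\]
\end{lemma}

\begin{proof}
Differentiating the Gaussian density $p_t$ gives
\[
\partial_t\ln p_t(y,x)=-\frac{\omega}{e^{2\omega t}-1}
+\frac{\omega^2}8\Big(\frac{(x-y)^2}{\sinh^2(\omega t/2)}-\frac{(x+y)^2}{\cosh^2(\omega t/2)}\Big).
\]
We have $\tanh(\omega t/2)\le\tanh(|\alpha_2|T/2)<1$. Also
$(x+y)^2\le(1+\eta)(x-y)^2+4(1+1/\eta)y^2$ for every $\eta>0$. Taking $\eta$
small, we see that the derivative is at least $2\kappa(x-y)^2/t^2-Cy^2-1/(2t)$.
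So there is a constant $D_0$ such that
\begin{equation}\label{free}
\partial_t\ln p_t(y,x)\ge\kappa(x-y)^2/t^2-Cy^2\qquad(t\le T,\ |x-y|\ge D_0).
\end{equation}
If $D\le D_0$, the assertion follows directly from Lemma \ref{l:wave}.

Let $D>D_0$, and choose $j$ with $|z_j-y|=D$. Let $\mathsf f(x,x')$ be the law
of the passage time from $x$ to $x'$, so that
$p(x,x')=\mathsf f(x,x')*p(x',x')$. Let $x_0$ be the median of three points
$x_1,x_2,x_3$. A passage between any two of them goes through $x_0$. By the
strong Markov property,
\[
p(x_1,x_2)*p(x_2,x_3)=p(x_1,x_3)*\mathsf f(x_0,x_2)*\mathsf f(x_2,x_0)*p(x_2,x_2).
\]
By induction, $w=p(y,z_j)*m'$ for a positive measure $m'$ on $[0,\infty)$. For
$0\le v<t$, integrating \eqref{free} from $t-v$ to $t'-v$ gives
\[
p_{t'-v}(y,z_j)\ge\exp\Big(\kappa D^2\Big(\frac1t-\frac1{t'}\Big)-C(t'-t)y^2\Big)p_{t-v}(y,z_j).
\]
Integration against $m'(\d v)$ completes the proof.
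\end{proof}

\subsection{Proof of Proposition \ref{p:har}}

(a) We may assume that $t'\le2t$. Indeed, $u$ is nondecreasing in time, so the
general case follows from $t'=2t$ after halving $\kappa$.

In \eqref{kac}, condition on $Y_{s_j}=z_j$ and $Y_t=z$. The path then consists
of Ornstein--Uhlenbeck bridges. A bridge from $x$ to $x'$ of duration $l$ has
mean
\[
\frac{x\sinh\omega(l-s)+x'\sinh\omega s}{\sinh\omega l}
\]
at time $s$. The two coefficients are nonnegative, and their sum lies in
$[1-Cl,1]$. So the conditional mean of the path stays within $D+Ct|y|$ of $y$.

By Girsanov's theorem, a centred bridge has density at most $C$ with respect to
the Brownian bridge. Its maximal modulus therefore exceeds $v$ with probability
at most $Ce^{-2v^2/l}$. This is at most $C(l/t)e^{-2v^2/t}$ when $2v^2\ge t$.
The durations add up to $t$. Hence, conditionally,
\begin{equation}\label{bridge}
\rho_t\le D+Ct|y|+\eta,\qquad\P(\eta>v)\le Ce^{-2v^2/t}\quad(v>0),
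\end{equation}
where $\eta$ is the maximal modulus of the centred path.

Put $\varkappa=1/t-1/t'$, so that $\varkappa\le(t'-t)/t^2\le1/t$. For a small
constant $\kappa'$, \eqref{bridge} bounds the conditional mean of
$e^{\kappa'\varkappa\rho_t^2}$ by $C\exp(3\kappa'\varkappa D^2+C(t'-t)y^2)$.
Integrate over the times $s_j$, apply Lemma \ref{l:mono}, sum the series
\eqref{dyson} and integrate over $z$. This gives (a).

\smallskip
(b) The function $f$ of Lemma \ref{l:wave} is nondecreasing in $t$ and
log-convex in $1/t$. For $s\le t/4$ we have $1/(t-s)+1/(t+2s)\le2/t$. Hence
$f(t)^2\le f(t-s)f(t+2s)$, and so
\[
w(t)^2\le Ce^{C_2s(y^2+D^2)}\,w(t-s)\,w(t+2s),
\]
where $C_2$ does not depend on $K$. By Lemma \ref{l:mono},
\[
w(t+2s)\le C\exp\big(-\kappa(K-2)sD^2/T^2+CKsy^2\big)\,w(t+Ks).
\]
Choose $K\ge4$ with $\kappa(K-2)\ge C_2T^2$. Then
$w(t)^2\le Ce^{Csy^2}w(t-s)w(t+Ks)$. The Cauchy--Schwarz inequality in
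\eqref{dyson} gives (b).

\smallskip
(c) Put $t_*=T/(1+y^2)$. The claim is trivial for $t\ge t_*/2$, so let
$t<t_*/2$. We have $\partial_tu(t,y)=\int p^Q_t(y,z)Q(z)\,\d z$. Lemma
\ref{l:mono} therefore gives
\[
\partial_tu(t,y)\le C\sqrt{t_*/t}\;\partial_tu(t',y)\qquad(t_*/2\le t'\le t_*).
\]
Averaging over $t'$ yields $\partial_tu(t,y)\le C(tt_*)^{-1/2}u(T,y)$.
Integration in $t$ gives (c).

\smallskip
(d) In the expansion \eqref{kac} of $G_\tau$, condition only on
$Y_{s_1},\dots,Y_{s_k}$. Only values in $[-L,L]$ contribute, and then the
conditional mean of the path stays in $[-L,L]$. The centred bridges satisfy the
tail bound in \eqref{bridge}. The centred free piece after $s_k$ also has
uniformly Gaussian tails. So the conditional mean of $e^{\kappa\Sigma_\tau}$ is
at most $e^{CL^2}$. Summing gives $\Psi_\tau(\kappa,z)\le CL^2$, and convexity
gives (d). \qed

\end{document}
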